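# GLOBAL OPTIMALITY OF POLICY GRADIENT OVER MONOTONE POLICIES IN DYNAMIC DISCRETE CHOICE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In many dynamic choice problems the optimal decision is monotone in the state, so it is natural to run policy gradient over monotone policies only. General guarantees for infinite-horizon policy gradient ask the policy class to be closed under policy improvement, and monotone policies fail this test even in engine replacement. We show that, under the classical supermodularity conditions, every stationary point in the monotone class is nevertheless optimal among all policies. This holds on product state spaces of any dimension, discrete or continuous, for every discount factor and every integrable shock distribution. We prove a gradient dominance inequality whose constant depends on the state space only through a coverage coefficient. For binary choice it gives linear convergence of a method based on isotonic regression. We also determine the finite partial orders on which the conclusion always holds: they are exactly those in which every connected component has a least element.

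## 1 INTRODUCTION

Dynamic discrete choice models, beginning with Rust (1987), treat observed decisions as solutions of a Bellman equation. Those solutions often have a simple shape: for example, a more worn engine is more likely to be replaced. The theory of monotone Markov decision processes (MDPs) derives this shape from qualitative conditions on rewards and transitions (Serfozo, 1976; Puterman, 1994; Topkis, 1998). Can an agent who knows only the shape, and who adjusts a monotone rule in small profitable steps, reach the rational policy?

Feng, Khmelnitskaya and Nekipelov (2020) proposed policy gradient both as a model of such behavior and as a substitute for fixed point computation. Their implementation, called lazy projection, follows each update with a projection onto monotone thresholds. Their theory concerns a different class, Lipschitz policies of a scalar state, and needs a restriction on the discount factor that their calibration of Rust's model violates.

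Later theory leaves this gap open. Global convergence is well understood for unrestricted tabular policies (Mei et al., 2020; Agarwal et al., 2021). For restricted classes, the general results require the class to be closed, or nearly closed, under policy improvement (Scherrer and Geist, 2014; Bhandari and Russo, 2024). Bhandari and Russo dispense with closure for nonstationary policies over a finite horizon. They also show that, over an infinite horizon, containing the optimal policy is not enough. Sherman et al. (2025) take gradient dominance as an assumption, and DeWeese and Qu (2026) use multi-step gradients to escape bad stationary points. Convergence to optimal thresholds is known in particular inventory and admission control models (Kunnumkal and Topaloglu, 2008; Roy et al., 2022). We know of no such guarantee for monotone MDPs as a class.

Our main theorem provides one. With $K+1$ ordered actions, discount factor $\beta$ and coverage coefficient $C$, every monotone policy satisfies

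$$
\text{loss against the unrestricted optimum}\;\le\;\frac{(K^2+K+1)\,C}{(1-\beta)^3}\times\text{largest derivative toward a monotone policy}.
$$

No continuity of rewards or transitions is needed. The objective need not be concave, the class need not be closed under improvement, and the value of a monotone policy need not be monotone. The proof shows that stationarity restores the lost structure. At a stationary point, the failure of the value function to be monotone is at most $\beta$ times itself, and therefore vanishes.

The conclusion does not follow from monotonicity of optimal policies alone. The classical conditions give a monotone optimal policy on every partial order, yet we exhibit a strict suboptimal local maximum on three states. What matters is whether states have common lower bounds.

For behavior, the theorem says that an agent who has exhausted local improvements of a monotone rule is fully rational. For computation, it shows that lazy projection with exact gradients converges in Rust's model at every discount factor, and in versions of that model with many state variables.

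## 2 PRELIMINARIES

This section defines monotone MDPs, their choice probabilities, and stationarity within the monotone class. All functions are measurable, and "increasing" means weakly increasing.

### 2.1 MONOTONE MARKOV DECISION PROCESS

The state space $\mathcal S$ is a measurable space with a partial order $\preceq$. The action set is $\mathcal A=\{0,\dots,K\}$ with $K\ge1$. The reward $r(s,a)$ is bounded, the transition kernel is $P$, and $Pf(s,a)=\int f(s')P(ds'|s,a)$. The discount factor is $\beta\in[0,1)$, and $H=1/(1-\beta)$.

In each period the agent sees fresh independent shocks $\epsilon=(\epsilon_0,\dots,\epsilon_K)$, chooses $a$, and receives $r(s,a)+\epsilon_a$. The joint law of the shocks is arbitrary subject to finite means. Logit, correlated probit and $\epsilon=0$ are all allowed. To permit randomization, we append to $\epsilon$ an independent uniform coordinate that does not affect payoffs.

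Call a bounded function $R:\mathcal S\times\mathcal A\to\mathbb R$ **regular** if $R(s,a)$ and $R(s,a)-R(s,a-1)$ are increasing in $s$, for every $a$ where they are defined.

**Assumption 2.1.** *The reward $r$ is regular, and $Pf$ is regular for every bounded increasing $f$.*

On a totally ordered space these are the textbook conditions for a monotone optimal policy (Puterman, 1994, Section 6.11).

Call the order **rooted** if there are maps $b_1,b_2,\ldots:\mathcal S\to\mathcal S$ such that

- $b_j(t)=b_j(s)$ whenever $t\preceq s$;
- for each $s$, we have $b_j(s)\preceq s$ for all large $j$.

Any order with a least element is rooted, as is any finite product of intervals or grids. One may also adjoin an unordered variable, such as a price, and compare only states that share its value. A finite order is rooted exactly when each connected component of its comparability graph has a least element.

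**Assumption 2.2.** *Either (a) the order is rooted, or (b) $Pf(s,a)$ is increasing in $a$ for every bounded increasing $f$.*

Alternative (b) corresponds to Assumption 2.4 of Feng et al. (2020).

**Policies and values.** A policy is a map $\sigma(s,\epsilon)\in\mathcal A$. It is **monotone** if it is increasing in $s$ for every $\epsilon$, and $\Pi$ denotes the set of monotone policies. Write $P_\sigma$ for the induced kernel and $V_\sigma$ for the value function, so that

$$
V_\sigma(s)=\mathbf E_\epsilon\big[Q_\sigma(s,\sigma)+\epsilon_\sigma\big],\qquad Q_\sigma=r+\beta PV_\sigma .
$$

Here and below we omit the arguments $(s,\epsilon)$ of a policy. Given an initial distribution $\rho$, let $J(\sigma)=\int V_\sigma\,d\rho$. Let $\sigma^*$ be optimal among all policies, and put $J^*=J(\sigma^*)$. Fix $B$ such that all one-period payoffs $\mathbf E_\epsilon[r(s,\sigma)+\epsilon_\sigma]$ lie in one interval of length $B$.

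### 2.2 CONDITIONAL CHOICE PROBABILITIES

Suppose $K=1$. Let $F$ be the distribution function of $\epsilon_0-\epsilon_1$, and put $\Delta_\sigma=Q_\sigma(\cdot,1)-Q_\sigma(\cdot,0)$. The best way to take action 1 with probability $c$ is to take it on the lowest $c$-fraction of values of $\epsilon_0-\epsilon_1$. The expected shock collected is then the concave function

$$
\Omega(c)=\mathbf E\epsilon_0-\int_0^cF^{-1}(v)\,dv
$$

(cf. Hotz and Miller, 1993). We identify a function $\delta:\mathcal S\to[0,1]$ with the policy that does this for $c=\delta(s)$. This policy is monotone exactly when $\delta$ is increasing. A threshold function $\pi$ corresponds to $\delta=F(\pi)$.

### 2.3 POLICY GRADIENT OVER MONOTONE POLICIES

The occupancy measure $\mu_\sigma=\sum_{t\ge0}\beta^t\rho P_\sigma^t$ has mass $H$ and satisfies $\mu_\sigma\ge\rho$. The advantage of $\tau$ over $\sigma$ is

$$
A_\sigma^\tau(s)=\mathbf E_\epsilon\big[Q_\sigma(s,\tau)+\epsilon_\tau\big]-V_\sigma(s),
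$$

and $|A_\sigma^\tau|\le HB$. Since $V_\tau-V_\sigma=A_\sigma^\tau+\beta P_\tau(V_\tau-V_\sigma)$, we have the performance difference identity of Kakade and Langford (2002):

$$
J(\tau)-J(\sigma)=\int A_\sigma^\tau\,d\mu_\tau. \tag{1}
$$

The mixture $\sigma_\alpha=(1-\alpha)\sigma+\alpha\tau$ follows $\tau$ with probability $\alpha$ in each period. It is monotone if $\sigma$ and $\tau$ are. Put $u=(I-\beta P_{\sigma_\alpha})^{-1}A_\sigma^\tau$. By (1) and the resolvent identity,

$$
J(\sigma_\alpha)-J(\sigma)=\alpha\int A_\sigma^\tau\,d\mu_\sigma+\alpha^2\beta\int(P_\tau-P_\sigma)u\,d\mu_\sigma. \tag{2}
$$

The largest derivative toward a monotone policy is therefore

$$
G(\sigma)=\sup_{\tau\in\Pi}\int A_\sigma^\tau\,d\mu_\sigma\ \ge 0 .
$$

We call $\sigma\in\Pi$ a **stationary point** if $G(\sigma)=0$.

For $K=1$, the supremum may be restricted to increasing choice probabilities. If we average choice probabilities instead of mixing policies, concavity of $\Omega$ gives (2) with "$\ge$". In particular, every local maximum of $J$ over increasing choice probabilities is a stationary point.

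## 3 WARM-UP: BINARY CHOICE WITHOUT SHOCKS

Two examples satisfying Assumptions 2.1 and 2.2 show that the usual routes to global optimality are unavailable.

**Example 3.1 (No concavity).** Let $\mathcal S=\mathcal A=\{0,1\}$, let the next state equal the action, and let $r(s,a)=M(2s-1)a$ with $M>0$. Along the constant policies $\delta\equiv c$, the objective is a linear term plus $2M\beta Hc^2+H\Omega(c)$. Without shocks this is strictly convex when $\beta>0$. With standard logit shocks, its second derivative at $c=1/2$ is $4H(M\beta-1)$, which is positive for $M\beta>1$.

**Example 3.2 (No closure).** An engine has condition $s\in\{0,1,2\}$, and $\beta>0$. Keeping it (action 1) costs 1 and leads to $\max(s-1,0)$. Replacing it (action 0) costs $1/2$ and leads to 2. Let $\sigma$ keep the engine exactly when $s\ge1$. Since $V_\sigma(0)>-H$,

$$
V_\sigma(0)-V_\sigma(1)=1+(1-\beta)V_\sigma(0)>0 .
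$$

Hence $\Delta_\sigma(1)-\Delta_\sigma(2)=\beta(V_\sigma(0)-V_\sigma(1))>0$. Adding centered logit shocks leaves $V_\sigma$ unchanged, and the improved policy $F(\Delta_\sigma)$ is then not monotone.

Even so, optimality can be checked on the boundary of a decision region.

**Theorem 3.1.** *Let Assumption 2.1 hold, with $K=1$, no shocks, and $\mathcal S$ finite with a least element. Let $\sigma$ be the indicator of an upper set $D$. If $\Delta_\sigma\ge0$ at the minimal elements of $D$ and $\Delta_\sigma\le0$ at the maximal elements of $\mathcal S\setminus D$, then $\sigma$ is optimal.*

The proof, in Appendix A, measures the non-monotonicity of $V_\sigma$ by the smallest increasing $W\ge0$ for which $V_\sigma+W$ is increasing. Because $W$ is itself increasing, Assumption 2.1 applies to it. One Bellman step then produces a new correction that is smaller by the factor $\beta$.

## 4 GLOBAL OPTIMALITY OVER MONOTONE POLICIES

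We now allow general states, actions and shocks, and make the argument quantitative. Assumptions 2.1 and 2.2 are in force except in Section 4.3. Proofs are in Appendix B.

### 4.1 APPROXIMATE REGULARITY

Call $\tau\in\Pi$ **safe** for $\sigma$ if $A_\sigma^\tau\ge0$ at every state. Define

$$
\gamma(\sigma)=\sup_{\tau\text{ safe}}\ \sup_{s,a}\ PA_\sigma^\tau(s,a).
$$

If no safe change gains much, then the choice-specific values are nearly regular.

**Theorem 4.1.** *For every $\sigma\in\Pi$ and $\zeta>\beta KH^2\gamma(\sigma)$, there is a regular $\widetilde Q$ with $0\le\widetilde Q-Q_\sigma\le\zeta$.*

### 4.2 GRADIENT DOMINANCE

We say that **coverage holds with coefficient $C$** if $P(\cdot|s,a)\le C\rho$ for all $s,a$. On a finite space with $\rho>0$, one may take $C=1/\min_s\rho(s)$. On the unit cube with uniform $\rho$, one may take any bound on the transition densities. Our main result follows.

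**Theorem 4.2.**

(i) *If every $P(\cdot|s,a)$ is absolutely continuous with respect to $\rho$, then every stationary point $\sigma\in\Pi$ satisfies $J(\sigma)=J^*$.*

(ii) *If coverage holds with coefficient $C$, then every $\sigma\in\Pi$ satisfies*

$$
J^*-J(\sigma)\le\kappa\,G(\sigma),\qquad \kappa=(K^2+K+1)\,CH^3 .
$$

Linear dependence on $C$ is unavoidable. In Example 3.1 take $M=1$, no shocks and $\rho(1)=1/C\le1/2$. The policy $\sigma\equiv0$ has $J(\sigma)=0$ and $G(\sigma)=1/C$, while $J^*\ge H-2$. We do not claim that the power of $H$ is optimal.

### 4.3 CHARACTERIZATION OF THE ADMISSIBLE ORDERS

**Theorem 4.3.** *For a finite partial order, the following are equivalent.*

(i) *Every connected component has a least element.*

(ii) *In every MDP on this order that satisfies Assumption 2.1 and has $\rho>0$, all stationary points are optimal.*

*If (i) fails, then for every $\beta>1/2$ there is such an MDP, with two actions and no shocks, in which $J$ has a strict suboptimal local maximum over increasing choice probabilities. For two actions and $\beta<1/2$, the conclusion of (ii) holds on every finite order.*

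### 4.4 RATES OF CONVERGENCE

Assume coverage with coefficient $C$. We first consider the conditional gradient method, known in this setting as conservative policy iteration (Kakade and Langford, 2002). Starting from any $\sigma_0\in\Pi$, choose $\tau_k\in\Pi$ with

$$
\int A_{\sigma_k}^{\tau_k}\,d\mu_{\sigma_k}\ge G(\sigma_k)-\eta,
$$

and set $\sigma_{k+1}=(1-\alpha)\sigma_k+\alpha\tau_k$, where $0<\alpha\le1$.

**Theorem 4.4.** *For all $k$,*

$$
J^*-J(\sigma_k)\le(1-\alpha/\kappa)^kHB+\kappa\,(\eta+2\alpha H^3B).
$$

For binary choice, the best direction comes from isotonic regression. Let $\hat\pi_\delta$ be the $L^2(\mu_\delta)$ projection of $\Delta_\delta$ onto increasing functions, taken with values in $[\inf\Delta_\delta,\sup\Delta_\delta]$. Consider the iteration

$$
\delta_{k+1}=(1-\alpha)\delta_k+\alpha F(\hat\pi_{\delta_k}). \tag{3}
$$

**Theorem 4.5.** *Let $K=1$, let $F$ be $L$-Lipschitz, and let $0<\alpha\le[2CH^2(1+8LHB)]^{-1}$. From any increasing $\delta_0$, iteration (3) satisfies*

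$$
\frac1{2L}\int(\delta_k-\delta^*)^2\,d\rho\ \le\ J^*-J(\delta_k)\ \le\ \Big(1-\frac{\alpha}{6CH^3}\Big)^kHB,
$$

*where $\delta^*=F(\Delta_{\sigma^*})$ is the optimal choice probability.*

For logit shocks, $L=1/4$. No lower bound on choice probabilities is needed.

An agent with only sample access would fit thresholds by regressing simulated payoff differences on the state. The next result bounds the resulting error $\eta$ by the excess squared error of that regression. It holds even when $\Delta_\delta$ is far from monotone.

**Proposition 4.6.** *Let $K=1$ and let $F$ be $L$-Lipschitz. For every increasing $\delta$ and bounded increasing $\pi$,*

$$
G(\delta)-\int A_\delta^{F(\pi)}d\mu_\delta\le\frac L2\int\big[(\Delta_\delta-\pi)^2-(\Delta_\delta-\hat\pi_\delta)^2\big]d\mu_\delta .
$$

## 5 APPLICATION TO ENGINE REPLACEMENT

Let $s=(x,z)$. The vector $x$ of wear indicators lies in a finite product of intervals or grids, and $z$ is an arbitrary exogenous Markov state.

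- Keeping the engine (action 1) has a bounded cost that increases in $x$. Next period's wear is a function of $x$, $z$ and independent noise, increasing in $x$.
- Replacing it (action 0) has a bounded cost. Neither this cost nor the resulting transition depends on $x$.

Declare $(x,z)\preceq(x',z')$ when $z=z'$ and $x\ge x'$ coordinatewise. This order is rooted. For increasing $f$, the functions $r(\cdot,1)$ and $Pf(\cdot,1)$ are increasing, while $r(\cdot,0)$ and $Pf(\cdot,0)$ take equal values at comparable states. Thus Assumptions 2.1 and 2.2 hold.

The discretized Rust model used by Feng et al. (2020) is the scalar case, with the action labels exchanged. Their condition (6) requires $2\beta L_p<1$, where $L_p$ is the Wasserstein Lipschitz constant of the transitions. Additive mileage gives $L_p\ge1$, so the condition fails at their $\beta=0.99$.

We analyze their lazy projection with the gradient of $J$ as the update direction. This differs from the quantity in their equation (3), which differentiates along a simultaneous equal shift of all choice probabilities. None of our proofs uses their results.

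**Theorem 5.1.** *Let Assumptions 2.1 and 2.2 hold, with $K=1$, $\mathcal S$ finite and $\rho>0$. Let $F$ have a positive, bounded, continuously differentiable density. Let $\operatorname{Proj}$ be Euclidean projection onto increasing functions. For every increasing $\pi_0$ and every sufficiently small $\alpha>0$, the iterates*

$$
\pi_{k+1}=\operatorname{Proj}\big(\pi_k+\alpha\nabla_\pi J(F(\pi_k))\big)
$$

*converge to the optimal thresholds $\Delta_{\sigma^*}$.*

The myopic thresholds $r(\cdot,1)-r(\cdot,0)$ are one admissible starting point.

# APPENDIX

## A PROOF OF THEOREM 3.1

Let $b$ be the least state. Among increasing $W\ge0$ for which $V_\sigma+W$ is increasing, choose one minimizing $w=\max W$. This linear program is feasible, since a large multiple of a nonnegative strictly increasing function qualifies. Put

$$
U(s,a)=\beta\,[PW(s,a)-PW(b,a)].
$$

Since $PW$ is regular, $U$ is increasing in both $s$ and $a$, and $0\le U\le\beta w$. The function

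$$
R=Q_\sigma+U=r+\beta P(V_\sigma+W)-\beta PW(b,\cdot)
$$

is regular. At a minimal element $t$ of $D$ we have $R(t,1)-R(t,0)\ge\Delta_\sigma(t)\ge0$. By regularity, $R(\cdot,1)\ge R(\cdot,0)$ throughout $D$. Hence for $t\preceq s$,

$$
R(t,\sigma(t))\le R(s,\sigma(t))\le R(s,\sigma(s)).
$$

Now $R(s,\sigma(s))=V_\sigma(s)+W'(s)$, where $W'(s)=U(s,\sigma(s))$ is increasing with values in $[0,\beta w]$. Minimality gives $w\le\beta w$, so $w=0$.

Thus $V_\sigma$ is increasing, and so is $\Delta_\sigma$. The boundary conditions now give $\Delta_\sigma\ge0$ on $D$ and $\Delta_\sigma\le0$ off $D$. This is Bellman's optimality condition. ∎

## B PROOFS FOR SECTION 4

### B.1 TWO LEMMAS

The first lemma is an instance of Topkis's monotone selection argument.

**Lemma B.1.** *Let $R$ be regular, $\sigma\in\Pi$ and $\zeta\ge0$. In each of the following problems, the largest maximizer defines a policy $\tau\in\Pi$:*

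$$
\text{(i)}\ \max_{a\le\sigma(s,\epsilon)}\{R(s,a)+\epsilon_a\},\qquad
\text{(ii)}\ \max_{a\in\mathcal A}\{R(s,a)+\epsilon_a-\zeta|a-\sigma(s,\epsilon)|\}.
$$

*The maximum in (i) is increasing in $s$.*

*Proof.* Fix $\epsilon$ and $t\preceq s$, and suppose $a=\tau(t,\epsilon)>a'=\tau(s,\epsilon)$. Both actions are feasible at both states. The objective difference between $a$ and $a'$ is nonnegative at $t$. It is at least as large at $s$, because $R$ is regular and $|a'-y|-|a-y|$ is increasing in $y$. So $a$ is also a maximizer at $s$, contradicting the choice of $a'$. In (i), both the objective and the feasible set grow with $s$. ∎

The second lemma is the only place where Assumption 2.2 enters.

**Lemma B.2.** *Let $W$ be increasing with $0\le W\le w$. There is $U:\mathcal S\times\mathcal A\to[0,\beta w]$, increasing in each argument, such that $(U-\beta PW)(\cdot,a)$ takes equal values at comparable states for every $a$.*

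*Proof.* Under Assumption 2.2(b), take $U=\beta PW$. Under (a), take

$$
U(s,a)=\beta\limsup_{j\to\infty}\,[PW(s,a)-PW(b_j(s),a)].
$$

For large $j$ we have $b_j(s)\preceq s$. Regularity of $PW$ then shows that the bracket lies in $[0,w]$ and is increasing in $a$. The remaining claims hold because $PW$ is increasing in $s$ and each $b_j$ takes equal values at comparable states. ∎

### B.2 PROOF OF THEOREM 4.1

Write $V=V_\sigma$, $Q=Q_\sigma$ and $\gamma=\gamma(\sigma)$. We construct bounded functions $Y_k,W_k\ge0$ such that

$$
W_k\quad\text{and}\quad V+Y_k+W_k\quad\text{are increasing}. \tag{4}
$$

With $y_k=\sup_{s,a}\beta PY_k(s,a)$ and $w_k=\sup W_k$, they will satisfy

$$
y_{k+1}\le\beta\gamma+\beta y_k,\qquad w_{k+1}\le\beta w_k+Ky_k. \tag{5}
$$

Start with $Y_0=\sup V-V$ and $W_0=0$. Given $Y_k$ and $W_k$, apply Lemma B.2 to $W_k$ to obtain $U$, and set

$$
R(s,a)=Q(s,a)+\beta PY_k(s,a)+U(s,a)+y_ka .
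$$

*The function $R$ is regular.* Indeed,

$$
R=r+\beta P(V+Y_k+W_k)+(U-\beta PW_k)+y_ka .
$$

The first two terms are regular by (4) and Assumption 2.1. The last two take equal values at comparable states.

*The difference $R-Q$ is increasing in $a$.* The term $U$ is increasing in $a$. So is $\beta PY_k+y_ka$, because $0\le\beta PY_k\le y_k$.

Let $\tau\le\sigma$ be the monotone policy given by Lemma B.1(i) for $R$. For every $(s,\epsilon)$,

$$
Q(s,\tau)+\epsilon_\tau-Q(s,\sigma)-\epsilon_\sigma\ \ge\ R(s,\tau)+\epsilon_\tau-R(s,\sigma)-\epsilon_\sigma\ \ge\ 0 .
$$

Hence $\tau$ is safe. Define

$$
Y_{k+1}=A_\sigma^\tau+\beta P_\tau Y_k,\qquad W_{k+1}(s)=\mathbf E_\epsilon[U(s,\tau)+y_k\tau].
$$

Both are nonnegative and bounded. The function $W_{k+1}$ is increasing, since $\tau$ is monotone and $U$ is increasing in both arguments. Moreover,

$$
(V+Y_{k+1}+W_{k+1})(s)=\mathbf E_\epsilon[R(s,\tau)+\epsilon_\tau],
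$$

which is increasing by Lemma B.1. This proves (4) at step $k+1$. The bounds (5) follow from $PA_\sigma^\tau\le\gamma$, $\beta P_\tau Y_k\le y_k$, $U\le\beta w_k$ and $\tau\le K$.

By (5), $\limsup y_k\le\beta H\gamma$ and $\limsup w_k\le\beta KH^2\gamma$. The function $\widetilde Q_k=r+\beta P(V+Y_k+W_k)$ is regular and satisfies $0\le\widetilde Q_k-Q\le y_k+\beta w_k$. Since $1+\beta H=H$,

$$
\limsup_k\,(y_k+\beta w_k)\le\beta H\gamma\,(1+\beta KH)\le\beta KH^2\gamma<\zeta .
$$

Take $\widetilde Q=\widetilde Q_k$ for large $k$. ∎

### B.3 PROOF OF THEOREM 4.2

Keep the notation above. Fix $\zeta>\beta KH^2\gamma$, take $\widetilde Q$ from Theorem 4.1, and let $\tau$ be given by Lemma B.1(ii) for $\widetilde Q$ and $\zeta$. Wherever $\tau\ne\sigma$,

$$
Q(s,\tau)+\epsilon_\tau\ge\widetilde Q(s,\tau)+\epsilon_\tau-\zeta|\tau-\sigma|\ge\widetilde Q(s,\sigma)+\epsilon_\sigma\ge Q(s,\sigma)+\epsilon_\sigma .
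$$

So $\tau$ is safe. Also, for every action $a$,

$$
Q(s,a)+\epsilon_a\le\widetilde Q(s,a)+\epsilon_a\le\widetilde Q(s,\tau)+\epsilon_\tau+K\zeta\le Q(s,\tau)+\epsilon_\tau+(K+1)\zeta .
$$

Therefore $A_\sigma^{\sigma^*}\le A_\sigma^\tau+(K+1)\zeta$.

Since $\mu_\sigma\ge\rho$, every safe policy $\tau'$ satisfies

$$
\int A_\sigma^{\tau'}d\rho\le\int A_\sigma^{\tau'}d\mu_\sigma\le G(\sigma). \tag{6}
$$

For $t\ge1$ we also have $P_{\sigma^*}^tA_\sigma^\tau\le\gamma$. Applying (1) to $\sigma^*$ gives

$$
J^*-J(\sigma)\le G(\sigma)+\beta H\gamma+(K+1)H\zeta .
$$

Letting $\zeta$ decrease to $\beta KH^2\gamma$, we obtain

$$
J^*-J(\sigma)\le G(\sigma)+\big[\beta H+\beta K(K+1)H^3\big]\gamma. \tag{7}
$$

In case (i), (6) shows that every safe advantage vanishes $\rho$-almost everywhere. Absolute continuity gives $\gamma=0$, and (7) gives optimality.

In case (ii), (6) gives $\gamma\le CG(\sigma)$. Since $C\ge1$, we have $1+\beta HC\le CH\le CH^3$, and (7) gives the stated bound. ∎

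### B.4 PROOF OF THEOREM 4.3

Theorem 4.2 shows that (i) implies (ii).

Suppose some component has no least element. It then contains distinct minimal elements $t,u$ with a common upper bound $v$. Otherwise the upper sets generated by its minimal elements would be disjoint and would disconnect it.

Fix $\beta>1/2$, so that $\beta H>1$. Let $K=1$ and $r(s,a)=-a$, with no shocks and the following transitions:

- action 0 leads to $v$ if $s\succeq t$, and to $u$ otherwise;
- action 1 leads to $v$ if $s\succ t$, and to $u$ otherwise.

For increasing $f$, both $Pf(\cdot,0)$ and $Pf(\cdot,1)$ are increasing. The difference

$$
Pf(s,1)-Pf(s,0)=-(f(v)-f(u))\,\mathbb 1\{s=t\}
$$

is increasing because $t$ is minimal. Thus Assumption 2.1 holds. Choose $\rho>0$ with

$$
\rho(t)(\beta H-1)>H\rho\{s\succ t\}.
$$

Consider $\delta=\mathbb 1\{s\succeq t\}$. We have $V_\delta(u)=0$ and $V_\delta(v)=-H$. Hence $\Delta_\delta(t)=\beta H-1$, and $\Delta_\delta=-1$ elsewhere. Also $\mu_\delta(t)=\rho(t)$ and $\mu_\delta\{s\succ t\}=H\rho\{s\succ t\}$.

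Let $q\ne\delta$ be an increasing choice probability, and put $h=|q-\delta|$. Monotonicity gives $h(s)\le h(t)$ for $s\succ t$. The derivative of $J$ toward $q$ is therefore

$$
-\rho(t)(\beta H-1)h(t)+\sum_{s\succ t}\mu_\delta(s)h(s)-\sum_{s\not\succeq t}\mu_\delta(s)h(s)<0 .
$$

Since $J$ is smooth and the feasible set is a polytope, $\delta$ is a strict local maximum. It has $J(\delta)<0$, whereas always choosing action 0 yields zero.

Finally, let $K=1$ and $\beta<1/2$, on any finite order. Replace the function in Lemma B.2 by $U(s,a)=\beta PW(s,a)+\beta wa$. It has all the stated properties, with range $[0,2\beta w]$. At a stationary point, $\gamma=0$ by (6), so (5) becomes $y_{k+1}\le\beta y_k$ and $w_{k+1}\le2\beta w_k+y_k$. Both sequences tend to zero. The argument of B.3 then applies with every $\zeta>0$ and gives optimality. ∎

### B.5 PROOF OF THEOREM 4.4

In (2) we have $|u|\le H^2B$, and $\mu_\sigma$ has mass $H$. Hence

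$$
J(\sigma_{k+1})-J(\sigma_k)\ge\alpha(G(\sigma_k)-\eta)-2\alpha^2H^3B .
$$

By Theorem 4.2, the loss $\ell_k=J^*-J(\sigma_k)$ satisfies

$$
\ell_{k+1}\le(1-\alpha/\kappa)\ell_k+\alpha(\eta+2\alpha H^3B).
$$

Iterate from $\ell_0\le HB$. ∎

### B.6 PROOFS OF THEOREM 4.5 AND PROPOSITION 4.6

Fix an increasing $\delta$. Write $\mu,\Delta,\hat\pi,G$ for the associated objects, and put $\hat q=F(\hat\pi)$.

*The projection.* The increasing functions with values in $[\inf\Delta,\sup\Delta]$ form a convex subset of $L^2(\mu)$. This set is closed, as one sees by taking the pointwise upper limit of an almost everywhere convergent subsequence. Truncation to this interval does not increase the distance to $\Delta$. So $\hat\pi$ exists, and

$$
\int(\Delta-\hat\pi)(\pi-\hat\pi)\,d\mu\le0
$$

for every bounded increasing $\pi$.

If $\Psi$ is increasing and $L$-Lipschitz, and $q$ is bounded and increasing, then $\hat\pi+(q-\Psi(\hat\pi))/L$ is increasing. Therefore

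$$
\int(\Delta-\hat\pi)\big(\Psi(\hat\pi)-q\big)\,d\mu\ge0. \tag{8}
$$

Each $Q_\delta(\cdot,a)$ has oscillation at most $HB$, so $|\Delta-\hat\pi|\le2HB$.

*The best direction.* Since $F$ is $L$-Lipschitz, for $x\in\mathbb R$ and $c\in[0,1]$ we have

$$
xF(x)+\Omega(F(x))-xc-\Omega(c)=\int_{F(x)}^c\big(F^{-1}(v)-x\big)dv\ge\frac{(c-F(x))^2}{2L}. \tag{9}
$$

Taking $x=\hat\pi(s)$ gives, for every increasing choice probability $q$,

$$
A_\delta^{\hat q}-A_\delta^q\ge(\Delta-\hat\pi)(\hat q-q)+\frac{(\hat q-q)^2}{2L}. \tag{10}
$$

Integrate and use (8) with $\Psi=F$. It follows that $A:=A_\delta^{\hat q}$ satisfies $\int A\,d\mu=G$.

Put $m=\int|\hat q-\delta|\,d\mu\le H$, and take $q=\delta$ in (10). Integration and the Cauchy–Schwarz inequality give $m^2\le2LHG$. The same inequality gives $A\ge-2HB|\hat q-\delta|$ pointwise, so

$$
\int|A|\,d\rho\le\int|A|\,d\mu\le G+4HBm .
$$

*Progress in one step.* Let $\delta^+=(1-\alpha)\delta+\alpha\hat q$ and $u=(I-\beta P_{\delta^+})^{-1}A$. Each measure $P(\cdot|s,a)P_{\delta^+}^t$ has a $\rho$-density with values in $[0,C]$. Hence

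$$
|Pu(s,1)-Pu(s,0)|\le CH\int|A|\,d\rho .
$$

The version of (2) for averaged choice probabilities now yields

$$
\begin{aligned}
J(\delta^+)-J(\delta)&\ge\alpha G-\alpha^2CHm\,(G+4HBm)\\
&\ge\alpha G\,\big[1-\alpha CH^2(1+8LHB)\big]\ \ge\ \alpha G/2 .
\end{aligned}
$$

Theorem 4.2, with $\kappa=3CH^3$, gives the upper bound in Theorem 4.5.

For the lower bound, (9) with $x=\Delta_{\sigma^*}(s)$ gives $-A_{\delta^*}^{\delta}\ge(\delta-\delta^*)^2/(2L)$. Apply (1) and $\mu_\delta\ge\rho$. ∎

*Proof of Proposition 4.6.* The two sides of the claimed inequality are, respectively,

$$
\int\!\!\int_{\pi(s)}^{\hat\pi(s)}(\Delta(s)-z)\,dF(z)\,d\mu(s)
\quad\text{and}\quad
\int\!\!\int_{\pi(s)}^{\hat\pi(s)}(\Delta(s)-z)\,L\,dz\,d\mu(s).
$$

The function $\Psi(z)=Lz-F(z)$ is increasing and $L$-Lipschitz. The right side minus the left side equals

$$
\int\!\!\int_\pi^{\hat\pi}(\Delta-z)\,d\Psi(z)\,d\mu\ \ge\ \int(\Delta-\hat\pi)\big(\Psi(\hat\pi)-\Psi(\pi)\big)d\mu ,
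$$

which is nonnegative by (8). ∎

## C PROOF OF THEOREM 5.1

Let $f=F'\le L$. The map $\pi\mapsto J(F(\pi))$ is twice continuously differentiable. By (1) and $\Omega'(F(x))=-x$, its gradient $g$ has coordinates

$$
g_s(\pi)=\mu_\delta(s)\,f(\pi(s))\,\big(\Delta_\delta(s)-\pi(s)\big),\qquad\delta=F(\pi).
$$

Choose a compact interval $I$ containing the values of $\pi_0$ and of every $\Delta_\delta$. If $\alpha\le1/(HL)$, each coordinate of the gradient step is a convex combination of $\pi(s)$ and $\Delta_\delta(s)$. Projection preserves the range $I$, by the truncation argument in B.6. So all iterates lie in $I^{\mathcal S}$.

Let $\Lambda>0$ be a Lipschitz constant for $g$ on this box, and also take $\alpha\le1/\Lambda$. The projection inequality gives $\langle g(\pi_k),\pi_{k+1}-\pi_k\rangle\ge\|\pi_{k+1}-\pi_k\|^2/\alpha$. Hence

$$
J(F(\pi_{k+1}))-J(F(\pi_k))\ge\frac{\|\pi_{k+1}-\pi_k\|^2}{2\alpha}.
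$$

Since $J$ is bounded, the steps tend to zero. Every limit point $\pi$ is therefore a fixed point of the update, so $\langle g(\pi),\pi'-\pi\rangle\le0$ for all increasing $\pi'$.

Put $\delta=F(\pi)$ and let $q$ be an increasing choice probability. Take $\pi'=F^{-1}((1-t)\delta+tq)$, divide by $t$, and let $t\downarrow0$. This gives

$$
\sum_s\mu_\delta(s)\big(\Delta_\delta(s)-\pi(s)\big)\big(q(s)-\delta(s)\big)\le0 .
$$

Concavity of $\Omega$ gives $A_\delta^q\le(\Delta_\delta-\pi)(q-\delta)$, so $G(\delta)=0$.

By Theorem 4.2 and $\rho>0$, the policy $\delta$ is optimal at every state. Thus $\delta(s)$ maximizes $c\,\Delta_{\sigma^*}(s)+\Omega(c)$. By (9), $F(\pi)=F(\Delta_{\sigma^*})$, and hence $\pi=\Delta_{\sigma^*}$. The bounded sequence $(\pi_k)$ has only this limit point, so it converges. ∎
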